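# Static linear optics with entangled ancillas: universal measurements and polynomial-size factoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive linear optics followed by photon counting is a standard way to read out a photonic state. The known constructions of general measurements also use feed-forward. We show that entangled ancillas can replace it, assuming lossless optics and indistinguishable photons. First, every finite-outcome measurement on states of bounded photon number can be approximated arbitrarily well by one fixed interferometer and photon counters, without postselection. The ancillas are independent copies of five fixed states with at most three photons each. The interferometer is finite, but we give no efficient bound on its size. Second, given a product of GHZ states with polynomially many photons, a fixed interferometer of polynomial size samples from any polynomial-size, constant-depth quantum circuit with unbounded fan-out. The error is inverse-polynomial and the classical post-processing takes polynomial time. Boson sampling with such GHZ inputs can therefore factor integers. Both results rest on a passive switch, in which an undetected photon selects the basis of a later measurement.

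## I. Introduction

What can be learned about a quantum state depends on the measurements available. In photonics, a natural measurement is an interferometer followed by photon-number resolving (PNR) detectors. Thomas, Chabaud and Emeriau [1] adapted classical shadows [2] to this setting, with the aim of characterizing the output of a universal machine using a non-universal one. Their guarantees cover observables that conserve photon number, and their sample bound is exponential in the degree of the observable. This raises a basic question: which limitations are forced by the absence of nonlinearity and feed-forward, and which disappear once ancillary photons are supplied?

With feed-forward, linear optics is universal [3, 4]. Much less is known about *static* devices, in which nothing is changed during a run. Exact Bell measurements are impossible [5], and there are general obstructions to exact projective measurements [6]. Ancillas do allow nearly perfect Bell measurements [7, 8], and approximate projection onto a state of which many copies are supplied [9]. Recent work treats other particular measurements [10–12]. To our knowledge, no static construction of a general measurement was known.

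There is a parallel question for computation. Static linear optics is believed to be hard to sample from, and Aaronson and Arkhipov asked whether it can also solve a classically hard decision problem [13]. Ref. [14] reviews the simulability of static and adaptive photonic models.

Here, we prove that static linear optics with few-photon entangled ancillas approximates every measurement on states of bounded photon number. We also prove that, with large GHZ states as input, it factors integers using polynomial resources. If factoring is classically hard, this answers the question of [13] for GHZ inputs. The original case of single-photon inputs remains open.

The construction builds on several earlier ideas. Our Bell analyzer applies the Hadamard symmetry test of [9] to Bell pairs. Gates are applied by teleportation [15, 16]. Steering a qubit by choosing measurement bases is the idea behind selective teleportation [17] and garden-hose protocols [18]. The new step is to make these choices without detecting anything, and to control the cost of doing so.

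## II. Static photonic measurements

**Background.** A *static circuit* appends ancillas and vacuum modes to its input, applies one passive interferometer, counts the photons in every mode and outputs a function of the counts. No run is discarded. All components are lossless and all photons are indistinguishable.

A *qubit* is one photon in two modes, with $|0\rangle=|1,0\rangle_F$ and $|1\rangle=|0,1\rangle_F$, where the subscript marks the Fock basis. Any one-qubit unitary is a two-mode interferometer. Our ancillas are

$$|\mathrm{GHZ}_k\rangle=\frac{|0\rangle^{\otimes k}+|1\rangle^{\otimes k}}{\sqrt2},\qquad |\chi_1\rangle=\frac{|0,0\rangle_F+|1,1\rangle_F}{\sqrt2},\qquad |\chi_2\rangle=\frac{|0,1,0\rangle_F+|1,0,1\rangle_F}{\sqrt2}.$$

Thus $\mathrm{GHZ}_1$ is a single photon and $\mathrm{GHZ}_2$ is a Bell pair.

**Protocol.** Send a target qubit into one port of a Bell analyzer. Connect a control mode to the other port, so that a photon in that mode arrives in the state $|+\rangle$. If the photon is present, the Bell measurement reveals $X$ of the target. If it is absent, our analyzer reveals $Z$. In both cases the total count at the output records whether the photon was there.

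We can therefore remove a detector and put such a *switch* in its place. The outcome that the detector would have reported now selects a measurement basis, and it can still be recovered at the end. The outputs of the switch can control further switches. Appendix B develops this into a way of choosing a basis according to a Boolean formula of earlier outcomes.

**Universality.** Adaptive choices of basis suffice for any measurement (Appendix C).

**Theorem 1 (Universality of static linear optics).** *Let $\{E_y\}$ be a finite-outcome POVM on the space of $m$ modes with at most $n$ photons, and let $\varepsilon>0$. There is a finite static circuit whose output distribution is within total variation distance $\varepsilon$ of $(\operatorname{tr}E_y\rho)_y$ for every state $\rho$ on this space. Its ancillas are independent copies of $\mathrm{GHZ}_1$, $\mathrm{GHZ}_2$, $\mathrm{GHZ}_3$, $\chi_1$ and $\chi_2$. If the input consists of qubits, the first three suffice.*

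By [5], the theorem would be false with $\varepsilon=0$.

**Time complexity.** Each reading of a control mode enlarges the interferometer polynomially. An efficient version of our construction can thus read each mode only a bounded number of times. Large GHZ states solve this problem, because they let one logical outcome appear in many disjoint sets of modes (Appendix D). Recall that a fan-out gate is a product of any number of CNOT gates with a common control.

**Theorem 2 (Efficient simulation of fan-out circuits).** *Fix $d$. Consider a depth-$d$ circuit of one-qubit gates and fan-out gates on $N$ qubits, applied to $|0\rangle^{\otimes N}$ and measured in the computational basis. For every $\varepsilon\in(0,1/2)$, its output distribution is sampled to within total variation distance $\varepsilon$ by a static circuit with $\mathrm{poly}(N/\varepsilon)$ modes and photons, whose only inputs are independent GHZ states and vacuum. The static circuit can be computed, and its counts post-processed, in classical time $\mathrm{poly}(N/\varepsilon)$. The degrees of the polynomials depend only on $d$.*

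Here one-qubit gates are specified by their Euler angles. In both theorems, threshold detectors can replace PNR detectors. It suffices to split each output into enough modes that collisions are unlikely, as in the pseudo-PNR measurements of [1].

## III. Applications

**Application 1: Learning with the optimal number of copies.** Consider any protocol that measures $N$ copies of an $m$-mode state with at most $n$ photons, adaptively or jointly, and returns one of finitely many answers. It is a POVM on $Nm$ modes with at most $Nn$ photons. By Theorem 1, it has a static version that uses the same $N$ and loses arbitrarily little success probability.

For example, put $D=\binom{n+m}{n}$. Static circuits learn a rank-$r$ state to trace distance $\varepsilon$ from $O(Dr/\varepsilon^2)$ copies [19]. They estimate $M$ prescribed observables of norm at most one from $\tilde O(\log^2M\,\log D/\varepsilon^4)$ copies [20]. The observables may have any degree and may connect different photon-number sectors. These statements count copies of the state, and do not bound the number of ancillas.

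**Application 2: Factoring.** Høyer and Špalek [21], building on [22], proved the following. A bounded-error polynomial-time classical algorithm can factor integers and compute discrete logarithms if it may run polynomial-size, constant-depth circuits of one-qubit and fan-out gates. By Theorem 2, each run can be replaced by a run of a static interferometer with GHZ inputs.

In particular, suppose that a polynomial-time classical algorithm could sample the counts of all such interferometers to any inverse-polynomial total variation error. Then factoring would be in $\mathsf{BPP}$. This hardness statement needs no conjecture about random permanents, and the factors can be checked classically.

## IV. Discussions

We have shown that, given few-photon entangled ancillas, the absence of feed-forward does not restrict which measurements linear optics can approximate. Given large GHZ states, it does not prevent efficient factoring either.

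These are statements of principle. The polynomial in Theorem 2 has a very large degree, and neither construction is designed to tolerate loss. Three questions remain. Do single photons suffice in either theorem? Do GHZ states of bounded size suffice in Theorem 2? Can static circuits of polynomial size simulate all of $\mathsf{BQP}$? Our method pays a polynomial overhead for each round of adaptivity, so it is efficient only for a constant number of rounds.

---

# Appendix

## A. Background

### 1. Notations

Bits are added modulo 2. We write this addition as $\oplus$ wherever it could be confused with integer addition. The truth value of a statement is $[\,\cdot\,]$. We put $\omega=e^{i\pi/4}$, $T=\mathrm{diag}(1,\omega)$ and $S=T^2$, and write $H$ for the Hadamard gate. Since $z\oplus a=z+a-2za$ over the integers,

$$i^{c(z\oplus a)}=i^{ca}\,i^{cz}(-1)^{caz}.\tag{A1}$$

We track Kraus operators only up to scalars, which is justified by trace preservation. If all Kraus operators are multiples of bras from one orthonormal basis, the operation is a measurement in that basis followed by classical randomness. If all are multiples of unitaries, their probabilities do not depend on the state.

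### 2. Bell measurements and GHZ states

A Bell measurement with outcome $(a,b)$ projects onto $|\Phi_{ab}\rangle\propto\sum_x(-1)^{bx}|x,x+a\rangle$. A *node* is a set of qubits, called its *legs*, that all hold the same bit. We use one letter for a node and its bit. A GHZ state is a node in uniform superposition. Two rules follow from the expression for $\Phi_{ab}$.

**Copy.** A Bell measurement on a qubit $\sum_z\phi_z|z\rangle$ and one leg of $\mathrm{GHZ}_{r+1}$ leaves the state

$$\sum_z\phi_z(-1)^{bz}|z+a\rangle^{\otimes r}.\tag{A2}$$

**Link.** Apply $H$ to a leg of $w$, and then perform a Bell measurement on a leg of $u$ and this leg. The amplitude is multiplied by

$$(-1)^{uw+bu+aw}.\tag{A3}$$

A link is thus a CZ gate that leaves one known *link bit* on each node. We write $\pi_v$ for the sum of the link bits left on $v$.

Measuring the last leg of $v$ in the $Z$ basis fixes $v$. Measuring it in the $X$ basis, with outcome $o$, sums the amplitude over $v$ with weight $(-1)^{ov}$.

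### 3. Formulas

A *test* is a Boolean function of the form

$$(c_1,\dots,c_r)\mapsto\Big[h_0+\sum_{i=1}^r c_ih_i\ne0\Big],\qquad h_0,\dots,h_r\in\mathbb F_2^k.\tag{A4}$$

Constants, NOT, and XOR and OR of any number of bits are tests. A *formula* is a tree of tests with variables at its leaves. Its size counts the leaves and the entries of all the vectors $h_i$. AND and if–then–else have formulas of constant depth.

The *load* of a family of formulas is the largest number of leaves, in the whole family, that carry the same variable. When one family is substituted into another, depths add and loads multiply.

## B. Feed-forward with undetected photons

### 1. The analyzer and the switch

**Lemma 1 (Bell analyzer).** *Let $K=2^k\ge2$. There is an interferometer on $4K$ modes, fed by two qubit ports and $K-1$ copies of $\mathrm{GHZ}_2$, together with two decoded bits $a,b$, with the following properties.*

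1. *The bits $a,b$ are formulas in the parities of the output counts, with depth and load bounded by an absolute constant.*
2. *Each Bell state is decoded correctly with certainty, except $\Phi_{01}$, which is decoded correctly with probability $1-1/K$.*
3. *If the first port is empty and the second holds $|z\rangle$, then $a=z$ with certainty.*

*Properties 1 and 2 also hold for single-rail qubits, with basis $|0\rangle_F,|1\rangle_F$, using $2K$ modes and copies of $\chi_1$.*

*Proof.* Index $K$ slots, each with two ports, by $x\in\mathbb F_2^k$. Put the input in slot $0$ and $\Phi_{00}$ in every other slot. Apply a balanced beam splitter to the port index and the Walsh–Hadamard interferometer to the slot index. From the output counts, define:

- $a$, the parity of the number of photons in the rails that encode $|1\rangle$;
- $\sigma$, the parity of the number of photons in the antisymmetric ports;
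- $P=\sum_x n_x\,x\in\mathbb F_2^k$, where $n_x$ is the count in output slot $x$.

For single-rail qubits, $a$ is the parity of the total count.

Each ancilla contributes an even number to the count that defines $a$. Hence $a$ is correct on all four Bell states, and property 3 holds.

At the input, $(-1)^\sigma$ is the operator that exchanges the two ports in every slot. It fixes the ancillas, so $\sigma=1$ for the singlet $\Phi_{11}$ and $\sigma=0$ for the other three Bell states.

Similarly, $(-1)^{y\cdot P}$ is the operator that translates the slots by $y$. On input $\Phi_{00}$ the state is invariant under translations, so $P=0$. On input $\Phi_{01}$, every nonzero translation produces an orthogonal state. All nontrivial Fourier coefficients of the distribution of $P$ then vanish, so $P$ is uniform.

Set $b=\sigma$ if $a=1$, and $b=[P\neq0]$ if $a=0$. This gives property 2. Each of $a$, $\sigma$ and $[P\ne0]$ is a single test, which gives property 1. ∎

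A *switch with control $c$* measures a qubit in the $Z$ basis if $c=0$ and in the $X$ basis if $c=1$. A *phase switch* applies $S^c$ and then measures $X$. A fixed one-qubit Clifford gate converts either into the other.

The *elementary switch* is the following device. A control mode is split evenly between the two rails of the first port of an analyzer, and the target enters the second port. If the control mode is empty, the device measures $Z$ with outcome $a$. If it holds one photon, the first port holds $|+\rangle$, and projecting onto $\Phi_{ab}$ measures $X$ on the target with outcome $b$.

### 2. Deferred counting

We build interferometers step by step, adding fresh ancillas as needed. At each stage there are qubits and *live record modes*. The latter are the modes that would go to detectors if the construction stopped. We allow five operations:

1. a fixed unitary on a qubit;
2. a readout, which declares the two modes of a qubit to be record modes;
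3. an analyzer on two qubits;
4. a splitter, which spreads one record mode evenly over $R$ modes;
5. an elementary switch on a qubit, whose control is an output mode of a splitter.

The outputs of operations 3–5 are record modes. Operations 4 and 5 consume one record mode and replace it by their outputs. Following these replacements gives the set $\mathrm{Desc}(x)$ of live descendants of a record mode $x$. Modes that were live at the same time have disjoint sets of descendants. The whole construction is one interferometer, with detectors only at the end.

**Lemma 2 (Deferred counting).** *The distribution of the final counts is unchanged if the photon number $n_x$ of every record mode is measured, without absorption, when that mode is created. Moreover, at every stage,*

$$\sum_{y\in\mathrm{Desc}(x)}n_y=n_x+N_x,\tag{B1}$$

*where the integer $N_x$ depends only on the layout of the circuit.*

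*Proof.* Insert a resolution of the identity in photon number on each record mode when it is created. This writes the final state as a sum over histories of counts.

Operations 4 and 5 conserve photon number. Their inputs other than the consumed mode carry a fixed number of photons, because a qubit always holds exactly one. Hence every history with nonzero amplitude satisfies (B1). The final counts therefore determine the history, and different histories do not interfere. ∎

From now on we treat record modes as classical registers. An *ideal circuit* differs from the real one in two ways. It aborts if any output of a splitter holds two or more photons. Also, whenever an analyzer receives two qubits, including inside a switch, it performs an exact Bell measurement and emits counts that decode to the result.

A *batch* is a set of splitters, or a set of analyzers and elementary switches, added in parallel.

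**Lemma 3 (Error per batch).** *Let $\eta\in(0,1/2)$. Take $R\ge L^2/\eta$ in a batch of splitters that act on at most $L$ photons. Take $K\ge2J^2/\eta^2$ in a batch of $J$ analyzers or elementary switches. Then each batch contributes at most $\eta$ to the total variation distance between the real and ideal circuits. Equation (B1) also holds in the ideal circuit.*

*Proof.* A splitter distributes the photons of a Fock state independently and uniformly. A collision therefore has probability at most $L^2/(2R)$. Insert the aborts first. After that, every elementary switch receives zero or one control photon.

Let $V$ be the isometry of an analyzer on two qubits. Define $V'$ by keeping only the correctly decoded part of $V\Phi_{01}$ and normalizing it, with the other three Bell states unchanged. The four images under $V'$ have disjoint supports in the Fock basis. So $V'$ is an isometry, and $V'$ followed by counting is an ideal analyzer. Moreover,

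$$\|V-V'\|^2=2-2\sqrt{1-1/K}\le2/K.$$

Replacing $J$ analyzers costs at most $J\sqrt{2/K}\le\eta$. The replacement does not change the number of photons leaving a switch, so (B1) still holds. ∎

We work with ideal circuits from here on. Their *size* counts modes, photons and the sizes of the formulas in use. A batch takes size $L$ to $\mathrm{poly}(L/\eta)$.

**Definition 1 (Readable bits).** A family of bits is *$C$-readable* if it is given by a family of formulas of depth and load at most $C$ in the parities of the live record modes.

By (B1), the parity of a consumed mode is a constant plus the XOR of the parities of its descendants. These sets of descendants are disjoint, so a $C$-readable family is $(C+1)$-readable at every later stage. Readability with a bounded constant is also preserved by taking a union of boundedly many families, and by substitution into formulas of bounded depth and load. Each of these steps increases formula sizes at most polynomially.

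### 3. Reading a mode several times

**Lemma 4 (Repeated reading).** *Consider an ideal circuit of size $L$ and a set of live record modes, each holding at most one photon. Assign at most $q$ target qubits to each mode, with all targets distinct. By adding GHZ states and $O(q)$ batches, one can pass every target through a switch controlled by the count in its mode. The outcomes are $C_q$-readable and the size is at most $(L/\eta)^{C_q}$, where $C_q$ depends only on $q$.*

*Proof.* It suffices to build phase switches. We make $q$ passes, each of which serves one target of every mode in parallel.

Fix a mode $x$ with original count $c\in\{0,1\}$. Split all its live descendants. The new descendants have counts $c_1,\dots,c_r\in\{0,1\}$, and by (B1) their integer sum is $c+N_x$.

Copy the target onto $r$ legs by (A2), with outcome $(a,b)$. Apply the fixed gate $S^{-N_x}$ to one leg. Send leg $j$ into an elementary phase switch controlled by $c_j$, with outcome $o_j$. The powers of $S$ multiply to $S^c$, so the amplitude is proportional to

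$$\sum_z\phi_z(-1)^{bz}\Big(i^c(-1)^{\sum_jo_j}\Big)^{z\oplus a}.$$

By (A1), this is a phase switch with control $c$ and outcome $b+ca+\sum_jo_j$.

The formula for this outcome has bounded depth and uses each output mode of the new devices a bounded number of times. Different modes $x$ use different devices. So the outcomes of one pass are readable with an absolute constant. Each pass increases the size polynomially, and there are $q$ passes. ∎

### 4. Switches controlled by formulas

**Proposition 1 (Passive feed-forward).** *Let $(F_j)$ be a $C$-readable family in an ideal circuit of size $L$, and assign a distinct qubit to each $j$. By adding GHZ states and at most $C'$ batches, one can pass qubit $j$ through a switch with control $F_j$, for every $j$. The outcomes are $C'$-readable and the size is at most $(L/\eta)^{C'}$. Here $C'$ depends only on $C$.*

*Proof.* **One test.** Let $F=[P\ne0]$, where $P=h_0+\sum_ic_ih_i\in\mathbb F_2^k$. We build a switch for $F$ from two switches for each $c_i$. It will measure $X$ if $F=0$ and $Z$ if $F=1$. An initial Hadamard gate exchanges these cases.

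Copy the target into a node $u=z+a$ by (A2), with outcome $(a,b)$. Add GHZ nodes $t_1,\dots,t_k$, and two GHZ nodes $\ell_i,\ell_i'$ for each $i$. Make the following links:

- $u$ to $\ell_i$, and $\ell_i$ to $\ell_i'$;
- $\ell_i'$ to $t_p$ whenever $(h_i)_p=1$;
- $u$ to $t_p$ whenever $(h_0)_p=1$.

Choose the GHZ sizes so that each node has one leg left. Measure the last legs of $u$ and of all $t_p$ in the $X$ basis. Send the last legs of $\ell_i$ and $\ell_i'$ into two switches with control $c_i$. For every node $v$, write $o_v$ for the outcome on its last leg, and put $\mu_v=o_v+\pi_v$.

Fix $i$, and drop the index from $\ell_i,\ell_i'$. If $c_i=0$, both nodes are fixed to their outcomes. Up to a sign, they contribute the factor $(-1)^{o_\ell u+o_{\ell'}\,h_i\cdot t}$. If $c_i=1$, both nodes are summed over, and they contribute

$$\sum_{\ell,\ell'}(-1)^{u\ell+\ell\ell'+\ell'(h_i\cdot t)+\mu_\ell\ell+\mu_{\ell'}\ell'}=2(-1)^{(u+\mu_\ell)(h_i\cdot t+\mu_{\ell'})}.$$

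In both cases the factor is proportional to $(-1)^{c_iu\,h_i\cdot t+e_iu+f_i\,h_i\cdot t}$, where

$$(e_i,f_i)=\begin{cases}(o_\ell,\,o_{\ell'})&\text{if }c_i=0,\\(\mu_{\ell'},\,\mu_\ell)&\text{if }c_i=1.\end{cases}\tag{B2}$$

Put $e=\mu_u+\sum_ie_i$ and $E=(\mu_{t_1},\dots,\mu_{t_k})+\sum_if_ih_i$. The full amplitude is proportional to

$$\sum_z\phi_z(-1)^{(b+e)z}\sum_{t\in\mathbb F_2^k}(-1)^{t\cdot((z+a)P+E)}=2^k\sum_z\phi_z(-1)^{(b+e)z}\,\big[(z+a)P=E\big].$$

If $P=0$, this is an $X$ measurement. If $P\neq0$, at most one value of $z$ survives, and it is a $Z$ measurement. The outcome is

$$o=\begin{cases}b+e&\text{if }F=0,\\ a+[E\ne0]&\text{if }F=1.\end{cases}\tag{B3}$$

The bit $[E\ne0]$ is a single test in the $\mu_{t_p}$ and the $f_i$, and each link bit enters only one $\pi_v$. Hence (B2) and (B3) express $o$ by a formula whose depth and load are bounded by an absolute constant, however large $k$ and the number of inputs are. Its variables are the $c_i$, the outcomes of the inner switches, and the outcomes of the new analyzers and readouts.

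**Whole formulas.** First split every live record mode, and replace each leaf by the XOR of the corresponding new modes. The formulas now have depth at most $C+1$ and load at most $C$, and each leaf is a count in $\{0,1\}$.

Apply the construction for one test recursively, from the roots to the leaves. A subformula at distance $s$ from its root controls $2^s$ switches. All copies and links act on distinct qubits, so they form a single batch. At the leaves, each mode must control at most $q=C2^{C+1}$ switches, and Lemma 4 supplies these.

It remains to check readability. The subformulas at a given distance from the roots are disjoint subtrees, so their values form a readable family. The outcomes of the leaf switches are readable by Lemma 4. Working up from the leaves, we substitute into (B2) and (B3) at most $C+1$ times. Each substitution multiplies the load by an absolute constant and adds an absolute constant to the depth. The size bound follows from Lemmas 3 and 4. ∎

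## C. Universal measurements

*Proof of Theorem 1.* Call a bit *known* if it is a function of the parities of the live record modes. Every Boolean function has a formula, so a known bit is $C$-readable for some finite $C$. By Proposition 1, it can control a switch with arbitrarily small error, and the outcome is again known.

**Reduction to three-photon states.** Start from $\mathrm{GHZ}_3$ and repeatedly apply (A2) with $r=2$ to one leg. This produces $\mathrm{GHZ}_k$, for any $k>3$, up to a known Pauli operator. Use these states for the large nodes in Lemma 4 and Proposition 1.

Every leg of such a node passes through fixed Clifford gates and then enters an analyzer, a readout or an elementary switch. A known Pauli operator on the leg only flips decoded bits, in a known way. These flips do not affect the controls inside the construction, which act only through the original counts and the photon totals (B1). So they can be absorbed into the formulas for the outcomes.

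**Qubit inputs.** By Naimark dilation and the density of Clifford+$T$ circuits, the POVM is approximated arbitrarily well by a finite circuit of $H$, $T$ and CZ gates, with ancillary qubits and final $Z$ measurements. We simulate this circuit gate by gate, keeping the physical state equal to the intended state up to a known Pauli operator.

- For $H$, apply the gate directly.
- For CZ, copy both qubits by (A2) with $r=2$, and link the two nodes. By (A3), the remaining legs have undergone CZ up to known Pauli operators.
- For $T$, suppose that the qubit carries the error $X^\alpha Z^{\alpha'}$. Apply $T$, copy the qubit with $r=2$, and send one leg into a phase switch with control $\alpha$. By (A1), this applies $S^\alpha T$ up to known Pauli operators. Since $S^\alpha TX^\alpha\propto X^\alpha Z^\alpha T$, the intended gate has been applied.

Finally, read out the qubits and correct the outcomes classically. There are finitely many steps, and the error of each can be made arbitrarily small. The same argument applies if the input itself carries a known Pauli error.

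**General inputs.** Split each of the $m$ input modes evenly into $R$ modes, and call this isometry $W$. For a Fock state $|s\rangle_F$ with at most $n$ photons, the weight of $W|s\rangle_F$ on patterns with a multiply occupied mode is at most $n^2/(2R)$. Let $\iota|s\rangle_F$ be the normalized remainder.

Different $s$ have different photon totals in the $m$ blocks, so the corresponding supports are disjoint. Thus $\iota$ is an isometry into $mR$ single-rail qubits, and $\|W-\iota\|\le n/\sqrt R$. For large $R$ we may replace $W$ by $\iota$.

The state $\chi_2$ is a Bell pair between a single-rail qubit and an ordinary qubit. Apply the single-rail analyzer of Lemma 1 to each of the $mR$ modes and the first mode of a fresh copy of $\chi_2$. This teleports $\iota\rho\iota^\dagger$ onto $mR$ qubits, up to a known Pauli operator. These analyzers consume no record mode, so the proofs of Lemmas 2 and 3 apply unchanged.

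Now apply the qubit case to the POVM $\{\iota E_y\iota^\dagger\}$, with $\mathbb I-\iota\iota^\dagger$ added to any one element. ∎

## D. Time-complexity analysis

We pass through a measurement-based model. Constant-depth measurement-based computation with arbitrary angles is known to match constant-depth fan-out circuits [23]. Our optical simulation needs angles that are multiples of $\pi/4$, so we give the reduction in full.

**Definition 2 (Phase circuit).** A *phase circuit of depth $\Delta$* has qubits initialized to $|+\rangle$ and partitioned into rounds $V_1,\dots,V_\Delta$. Its gates are $T_v$, $S_v^F$ and $\mathrm{CZ}_{uv}^F$. The round of a gate is the earliest round of a qubit on which it acts. Its control $F$ is a formula of depth at most $\Delta$ in the outcomes of strictly earlier rounds. In round $j$, the gates of that round are applied, and then $V_j$ is measured in the $X$ basis. The size counts qubits, gates and formula sizes. The load is unrestricted.

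### 1. From phase circuits to static optics

**Lemma 5.** *For fixed $\Delta$, the outcomes of a phase circuit of size $N$ can be sampled to error $\varepsilon$ by a static circuit with GHZ inputs. Its size, construction time and post-processing time are $\mathrm{poly}(N/\varepsilon)$.*

*Proof.* **Reducing the load to one.** Replace each qubit $v\in V_j$ by $R_j$ *shares* $v_1,\dots,v_{R_j}$, each in the state $|+\rangle$. Let every gate act on the parity $v_1\oplus\dots\oplus v_{R_j}$ in place of $v$. This is the encoding $|\pm\rangle\mapsto|\pm\rangle^{\otimes R_j}$. All shares of $v$ therefore give the same $X$ outcome, and these common outcomes have the original distribution.

We expand the encoded gates in the manner of round-robin gates [24]. Over the integers,

$$\bigoplus_{i=1}^Rx_i=\sum_{\emptyset\ne A\subseteq\{1,\dots,R\}}(-2)^{|A|-1}\prod_{i\in A}x_i,\qquad 2^{|A|-1}\prod_{i\in A}x_i=\sum_{\emptyset\neq B\subseteq A}(-1)^{|B|-1}\bigoplus_{i\in B}x_i.$$

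Modulo 8, only the sets with $|A|\le3$ contribute. Since $\omega^{-1}=\omega^7$, the gate $T$ on a parity of $R$ bits is a product of $O(R^3)$ phases $\omega^w$, where each $w$ is a parity of at most three shares. Squaring gives the same expansion of $S$ into phases $i^w$. The identity $(-1)^{uv}=i^{u}\,i^{v}\,i^{3(u\oplus v)}$ then handles CZ.

So every gate becomes a product of *small gates* $\omega^w$ or $i^{Fw}$. Assign each small gate to the round of its parent, and give it its own copy of the formula $F$.

Choose $R_\Delta=1$ and proceed backwards. Let $R_j$ be the larger of $R_{j+1}$ and the total number of leaves in the controls of the small gates in rounds after $j$. Those gates act only on rounds after $j$, so $R_j=O(NR_{j+1}^3)$. For fixed $\Delta$, all $R_j$ are polynomial in $N$. Each leaf that refers to $v$ can now use a different share of $v$. The family of all controls then has load one in the outcomes of the shares.

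**Applying a small gate.** Represent each share by a GHZ node, with one leg for each small gate acting on it and one last leg. For a small gate on a parity $w$, link a fresh GHZ node $\ell$ to each share in $w$, leaving $\ell$ with one leg. By (A3), this leg is in the state $\sum_\ell(-1)^{\ell(w+\pi_\ell)}|\ell\rangle$. A Hadamard gate turns it into $|w+\pi_\ell\rangle$.

For the gate $i^{Fw}$, send this leg into a phase switch with control $c=F$ and outcome $o$. By (A1), the amplitude is multiplied, up to a scalar, by

$$i^{Fw}(-1)^{(o+c\pi_\ell)w}.$$

For the gate $\omega^w$, first apply $T$ to the leg, and then use the control $c=\pi_\ell$. If $\pi_\ell=0$, the factor is $\omega^w(-1)^{ow}$. If $\pi_\ell=1$, it is proportional to $\omega^{-3w}(-1)^{ow}=\omega^w(-1)^{(o+1)w}$.

In every case the intended gate is applied, together with $Z^{o+c\pi_\ell}$ on each of the at most three shares in $w$. Call $o+c\pi_\ell$ the *byproduct* of the gate.

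**Running the rounds.** In round $j$, make the links for the small gates of that round. Apply all their switches by one use of Proposition 1. Then read the last legs of the shares of $V_j$ in the $X$ basis. The correct outcome of a share is the sum of its readout, its link bits and the byproducts of its gates.

We claim that, after each round, the correct outcomes, link bits and byproducts obtained so far are readable with a constant that depends only on $\Delta$. Suppose this holds before round $j$. The controls of round $j$ are the bits $\pi_\ell$ and formulas of bounded depth and load one in earlier outcomes, so they are readable. By Proposition 1, the new switch outcomes are readable, and hence so are the new byproducts. Each link bit enters at most one of the sums defining the correct outcomes, and each byproduct enters at most three. This proves the claim.

There are $\Delta$ uses of Proposition 1, each with a bounded constant. The number of batches is therefore bounded and the size is polynomial. Take $\eta$ to be $\varepsilon$ divided by the number of batches. All the steps are explicit, and the final formulas have polynomial size. ∎

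### 2. From fan-out circuits to phase circuits

We obtain rotations by phase kickback from an eigenstate, as in Kim's constant-$T$-depth construction [25]. We approximate angles by multiples of one irrational angle, as in [21, 26]. Unlike in [25], the eigenstates must also be prepared in a constant number of rounds.

We use the following consequence of Baker's theorem on linear forms in logarithms [27]. If $\lambda$ is algebraic, has modulus one and is not a root of unity, then there is a constant $\kappa$ such that

$$|\lambda^j-1|\ge(2j)^{-\kappa}\qquad\text{for all }j\ge1.\tag{D1}$$

**Lemma 6.** *The circuit in Theorem 2 is simulated to error $\varepsilon$ by a phase circuit of depth $O(d)$. Its size, construction time and post-processing time are $\mathrm{poly}(N/\varepsilon)$.*

*Proof.* **Layers.** Consider first a circuit with qubits initially in $|+\rangle$ and a bounded number of layers, each of one of four kinds:

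- $H$ on some qubits;
- $T$ on some qubits;
- any set of CZ gates, controlled by polynomial-size, bounded-depth formulas of earlier outcomes;
- $X$ measurements of some qubits.

Represent each wire by a qubit of a phase circuit, up to an error $X^\alpha Z^{\alpha'}$. Implement $H$ by applying CZ to that qubit and a fresh one, and measuring the old qubit in the $X$ basis. Implement $T$ by $S^\alpha T$, as in Appendix C. Apply CZ gates and measurements directly, and update the errors and outcomes classically.

Each layer adds a constant to the depth of the error formulas and increases their size polynomially. Assign each qubit to the layer in which it is measured, with all remaining qubits in a final round. Every control then depends only on earlier rounds. The gates are diagonal, so each can be postponed to its own round. The result is a phase circuit.

A fan-out gate is a set of CZ gates between two Hadamard layers. Preparation of $|0\rangle$ and measurement of $Z$ each need one Hadamard layer. By the Euler decomposition, it remains to approximate $\mathrm{diag}(1,e^{i\theta})$ in a bounded number of layers.

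**Rotations.** Let $G=H\,THT^\dagger$. It has determinant $1$ and trace $1+1/\sqrt2$. This trace is not an algebraic integer, so the eigenvalues $\lambda,\bar\lambda$ are algebraic but are not roots of unity.

Controlled-$G$ has an exact Clifford+$T$ circuit of constant size. Indeed, $H=QZQ^\dagger$ for $Q=SHTHS^\dagger$, so controlled-$H$ and controlled-$THT^\dagger$ are both CZ gates conjugated by Clifford+$T$ gates on the target.

Let $\delta>0$. By the pigeonhole principle, some positive $j\le\lceil2\pi/\delta\rceil$ has $|\arg\lambda^j|\le\delta$. By (D1), also $|\arg\lambda^j|\ge\delta^{O(1)}$. Taking multiples of $j$, we find for every $\theta$ a positive integer $q\le\delta^{-O(1)}$ with $|\lambda^q-e^{i\theta}|\le\delta$. A suitable $q$ can be found by exhaustive search.

Suppose that we have $q$ copies of a state $|g\rangle$ with $G|g\rangle=\lambda|g\rangle$. Fan the data qubit out to $q$ qubits, let each control $G$ on its own copy of $|g\rangle$, and undo the fan-out. This applies $\mathrm{diag}(1,\lambda^q)$ in a bounded number of layers.

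**Eigenstates.** Take a control qubit in $|+\rangle$, apply controlled-$G$, apply $S$ to the control, and measure it in the $X$ basis. Outcome $0$ applies $(\mathbb I+iG)/2$ to the target. Since $\lambda$ is not real, the two eigenvalues of this operator have different moduli. Choose the labels so that $|g\rangle$ belongs to the larger one.

The state $|+\rangle$ is not an eigenvector of $G$, because the rotation axis of $G$ is orthogonal to the axis $(1,0,1)$ of $H$. Starting from $|+\rangle$, a run of $O(\log(1/\delta'))$ zero outcomes therefore produces $|g\rangle$ to error $\delta'$, and has probability at least $\delta'^{\,O(1)}$.

Write this attempt as a phase circuit with unconditional gates, and accept it only if all outcomes are zero, including those of the teleported Hadamard gates. There are $O(\log(1/\delta'))$ such gates, and each gives zero with probability $1/2$. The acceptance probability is thus still at least $\delta'^{\,O(1)}$. An accepted attempt needs no corrections, so all its measurements fit into the first round.

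Run $\mathrm{poly}(1/\delta')$ attempts in parallel, so that at least one is accepted except with probability $\delta'$. The bit "attempt $i$ is the first one accepted" has a formula of bounded depth and polynomial size. Conditioned on this bit, swap the output of attempt $i$ into a designated wire. At most one swap is active. Each swap consists of three conditional CZ gates between unconditional Hadamard layers, so all the swaps together take a bounded number of layers.

Choose $\delta$ to be a small constant times $\varepsilon/N$. The number of eigenstates needed is then $\mathrm{poly}(N/\varepsilon)$. Choose $\delta'$ to be a small constant times $\varepsilon$ divided by that number. The total error is at most $\varepsilon$. ∎

*Proof of Theorem 2.* Apply Lemma 6 and then Lemma 5, each with error $\varepsilon/2$. ∎
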